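\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\qex}{\hfill \ensuremath{\blacktriangle}}
\newcommand{\qmq}[1]{\quad \mbox{#1} \quad}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bo}{\mathbin{\Box}}
\newcommand{\eebox}{\mathbin{\Box_{11}}}
\newcommand{\stbox}{\mathbin{\Box_{st}}}
\newcommand{\rbox}{\mathbin{\Box^{*}_{st}}}

\begin{document}

\title{A BKR inequality for noncommuting events,\\ and for reasons that hold with high probability}
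\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The BKR inequality $P(A \bo B) \le P(A)P(B)$ bounds the probability that two events in a product space occur for disjoint reasons. Goldstein and Rinott showed that the reasons need only guarantee their events almost surely, and introduced a lenient operation in which they do so with conditional probabilities $s$ and $t$. We prove an exchange inequality for projections that carries both ideas further.

The almost sure operation makes sense for noncommuting events. We show that
\[
\varphi(p \bo q) \le \varphi(p)\varphi(q)
\]
for all projections $p$ and $q$ in a finite tensor product of tracial von Neumann algebras. The same holds for any faithful normal product state if $p$ and $q$ lie in its centralizer, a condition that cannot be dropped. We also obtain the dual inequality, a version for positive operators, and a version for subspaces of a finite dimensional tensor product over any field. The argument does not use Reimer's theorem, and contains a short proof of it.

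For the lenient operation with $s,t<1$, no multiple of $P(A)P(B)$ is a bound in all dimensions. We show that $P(A)P(B)/(st)$ is a bound, for arbitrary events and any number of coordinates, when each reason must withstand an opponent who sees a fresh sample and chooses which unrevealed coordinates to replace by it. The constant is sharp for all $s,t \in (0,1]$. For monotone events on $\{0,1\}^n$ the requirement says exactly that the conditional probability stays at or above its threshold when further coordinates are revealed.
\end{abstract}

\section{Introduction}\label{intro}

Let $S=\prod_{i=1}^n S_i$ carry a product probability measure $P$, and let $[n]=\{1,\ldots,n\}$. For $K \subseteq [n]$ write $[\bx]_K$ for the set of points that agree with $\bx$ on $K$. The event that $A$ and $B$ occur for disjoint reasons is
\begin{equation}\label{def:box}
A \bo B=\bigcup_{K \subseteq [n]} [A]_K \cap [B]_{K^c}, \qmq{where} [A]_K=\{\bx : [\bx]_K \subseteq A\}.
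\end{equation}
The BKR inequality
\begin{equation}\label{eq:BKR}
P(A \bo B) \le P(A)P(B)
\end{equation}
was proved for increasing events, and conjectured for all events on finite spaces, by van den Berg and Kesten \cite{vdBK}. Reimer \cite{Rei} derived it from his butterfly lemma, which in the form given in \cite{BCR} reads
\begin{equation}\label{eq:butterfly}
|A \bo B| \le |A \cap \overline{B}| \qmq{for all} A,B \subseteq \{0,1\}^n.
\end{equation}
Here $\overline{B}$ is the image of $B$ under the map that flips every coordinate.

Goldstein and Rinott \cite{GR07,GR16} based the notion of a reason on conditional probability. With $\bX$ distributed according to $P$, let $P(A \mid \bx_K)$ be the version of $P(\bX \in A \mid \bX_K=\bx_K)$ obtained by integrating out the coordinates in $K^c$. Their lenient box is
\[
A \stbox B=\{\bx : P(A \mid \bx_K) \ge s \mbox{ and } P(B \mid \bx_L) \ge t \mbox{ for some disjoint } K,L\}.
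\]
They proved that $P(A \eebox B) \le P(A)P(B)$ on arbitrary product spaces, and that
\begin{equation}\label{eq:GR}
P(A \stbox B) \le P(A_s)P(B_t), \qmq{where} A_s=\{\bx : \max_K P(A \mid \bx_K) \ge s\}.
\end{equation}

Their work suggests two questions. The first arises because the $11$ box, up to null sets, can be defined without mentioning sample points. It uses only an algebra of random variables and the subalgebras that belong to sets of coordinates. It therefore has a meaning for independent quantum systems, where events are subspaces and unions become linear spans. Does \eqref{eq:BKR} remain true there? The subspaces involved need not have a common basis, and the lattice they generate need not be distributive, so there is no underlying set to which \eqref{eq:butterfly} applies directly.

We show that it does. In the simplest case let $V=V_1 \otimes \cdots \otimes V_n$ be a tensor product of nonzero finite dimensional vector spaces over any field, and let $V_K=\bigotimes_{i \in K}V_i$. For a subspace $A$ of $V$, let $[A]_K$ be the largest subspace of $A$ of the form $W \otimes V_{K^c}$ with $W \subseteq V_K$. Define $A \bo B$ by \eqref{def:box}, with the sum of subspaces in place of the union. Then
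\begin{equation}\label{eq:subspace}
\frac{\dim (A \bo B)}{\dim V} \le \frac{\dim A}{\dim V}\cdot \frac{\dim B}{\dim V}.
\end{equation}
For subspaces spanned by elements of a product basis this is \eqref{eq:BKR} for the uniform measure. Our main result, Theorem \ref{thm:main}, is the corresponding inequality in von Neumann algebras. Its commutative case contains the inequality for the $11$ box on arbitrary product spaces.

The second question is whether reasons that hold with high probability obey a bound in terms of $P(A)$ and $P(B)$ themselves. The sets $A_s$ and $B_t$ in \eqref{eq:GR} can be far larger than $A$ and $B$, and the following example shows that the difficulty lies in the operation rather than in the bound. The symbol $\blacktriangle$ closes each example.

\begin{example}[Revealing only the good news]\label{ex:goodnews}
Toss a fair coin $n$ times, let $A=B$ be the event of at least $0.6n$ heads, and fix $s,t<1$. A typical outcome has about $n/2$ heads. Divide their positions evenly between $K$ and $L$. Given the tosses in either set, the number of heads is concentrated near $n/4+3n/8=0.625n$. Hence $P(A \stbox B) \to 1$ as $n \to \infty$, while $P(A)$ is exponentially small. \qex
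\end{example}

In the example each reason conceals all the tails. We define a robust box $A \rbox B \subseteq A \stbox B$ that allows no gain from such concealment, and that agrees with the $11$ box up to a null set when $s=t=1$. For all events $A$ and $B$ and all $s,t \in (0,1]$ it satisfies
\begin{equation}\label{eq:robust.intro}
P(A \rbox B) \le \frac{P(A)P(B)}{st}.
\end{equation}

Both answers come from the exchange inequality of Section \ref{sec:exchange}, a noncommutative form of \eqref{eq:butterfly}. Section \ref{sec:proj} treats the box operation for projections and proves \eqref{eq:subspace}. Section \ref{sec:robust} defines the robust box and proves \eqref{eq:robust.intro}, and Section \ref{sec:examples} gives examples, including percolation with annihilation. Poisson processes are considered in Section \ref{sec:poisson}, and related work in Section \ref{sec:earlier}. The facts about rank that we need are verified in Section \ref{sec:rank}, the Appendix.

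\section{The Exchange Inequality}\label{sec:exchange}

A tracial von Neumann algebra $(\N,\tau)$ is a von Neumann algebra with a faithful normal tracial state; see \cite{Tak} for background. The basic examples are $L^\infty$ of a probability space with the expectation, and a matrix algebra with the normalized trace. For projections $p$ and $q$, we write $p \wedge q$ and $p \vee q$ for the projections onto the intersection and the closed span of their ranges. Given commuting maps $\sigma_1,\ldots,\sigma_n$ and $J \subseteq [n]$, set $\sigma_J=\prod_{i \in J}\sigma_i$.

\begin{theorem}\label{thm:exchange}
{\rm (i)} Let $u_1,\ldots,u_n$ be commuting linear maps of a finite dimensional vector space $V$ over any field, with $u_i^2=1$. For a subspace $A$ let $A^K=\bigcap_{J \subseteq K^c}u_JA$. Then for all subspaces $A$ and $B$,
\[
\dim \sum_{K \subseteq [n]} \big(A^K \cap B^{K^c}\big) \le \dim \big(A \cap u_{[n]}B\big).
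\]
{\rm (ii)} Let $\sigma_1,\ldots,\sigma_n$ be commuting trace preserving $*$-automorphisms of a tracial von Neumann algebra $(\N,\tau)$, with $\sigma_i^2={\rm id}$. For a projection $p$ let $p^K=\bigwedge_{J \subseteq K^c}\sigma_J(p)$. Then for all projections $p,q \in \N$,
\begin{equation}\label{eq:exchange}
\tau\Big(\bigvee_{K \subseteq [n]} p^K \wedge q^{K^c}\Big) \le \tau\big(p \wedge \sigma_{[n]}(q)\big).
\end{equation}
\end{theorem}

To recover \eqref{eq:butterfly} from part (i), take a space with a basis indexed by $\{0,1\}^n$, let $u_i$ flip the $i^{th}$ coordinate of the index, and identify each set with its span.

We prove the two parts together. Let $\R$ be either the algebra of linear maps of $V \ne 0$ or a tracial von Neumann algebra. A rectangular matrix $T$ with entries in $\R$ has a rank $\rk T$, normalized so that the unit of $\R$ has rank one. In the first case it is the ordinary rank divided by $\dim V$. In the second it is the trace of the range projection of $T$. We use three properties, which are familiar in the first case and are proved for the second in Section \ref{sec:rank}.
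\begin{itemize}
\item[(a)] If $CW=0$ and $C$ has $d$ columns, then $\rk C+\rk W \le d$.
\item[(b)] Deleting rows does not increase the rank.
\item[(c)] The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks, which need not be square.
\end{itemize}

When a product of two polynomials vanishes, property (a) relates their two lowest coefficients, and also their two highest. The next lemma relates the lowest coefficient of one to the highest of the other.

\begin{lemma}\label{lem:poly}
Let $C(z)=\sum_{j=0}^n C_jz^j$ and $W(z)=\sum_{j=0}^n W_jz^j$, where the $C_j$ are columns and the $W_j$ are rows with entries in $\R$, and $z$ is an indeterminate commuting with $\R$. If $C(z)W(z)=0$, then
\[
\rk W_0+\rk C_n \le 1.
\]
\end{lemma}

\begin{proof}
Set $C_j=0$ and $W_j=0$ for $j \notin \{0,\ldots,n\}$. For $m \ge 1$ form the block matrices
\[
{\bf C}=(C_{i-j})_{0 \le i<m+2n,\; 0 \le j<m+n} \qmq{and} {\bf W}=(W_{j-k})_{0 \le j<m+n,\; 0 \le k<m}.
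\]
The $(i,k)$ block of ${\bf CW}$ is the coefficient of $z^{i-k}$ in $C(z)W(z)$, so ${\bf CW}=0$. The first $m$ rows of ${\bf W}$ form a lower block triangular matrix whose diagonal blocks all equal $W_0$. The last $m+n$ block rows of ${\bf C}$ form an upper block triangular matrix whose diagonal blocks all equal $C_n$. By (b), (c) and then (a),
\[
m \rk W_0+(m+n)\rk C_n \le \rk {\bf W}+\rk {\bf C} \le m+n.
\]
Divide by $m$ and let $m \to \infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exchange}]
For (i), choose idempotent maps $p$, $q$ and $e_K$ with ranges $A$, $B$ and $A^K \cap B^{K^c}$.

For (ii), we first make the automorphisms inner. Let $\R$ be the algebra of matrices over $\N$ indexed by the subsets of $[n]$, with the normalized trace. Map $a \in \N$ to the diagonal matrix $\iota(a)$ with entries $\sigma_J(a)$, $J \subseteq [n]$. This map preserves the trace and the operations $\wedge$ and $\vee$. Let $u_i$ be the permutation matrix of $J \mapsto J \triangle \{i\}$. The $u_i$ are commuting unitaries with $u_i^2=1$ and $u_i\iota(a)u_i=\iota(\sigma_i(a))$. We may therefore work in $\R$ and assume that $\sigma_i(a)=u_iau_i$. Set $e_K=p^K \wedge q^{K^c}$.

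In both cases the definition of $e_K$ gives
\begin{equation}\label{eq:vanish}
(1-p)u_Je_K=0 \ \mbox{ for } J \subseteq K^c, \qquad (1-q)u_Je_K=0 \ \mbox{ for } J \subseteq K.
\end{equation}
Define a column with two entries, and a row with one entry for each $K$, by
\[
C(z)=\begin{pmatrix} z^n(1-p)\\[2pt] (1-q)\prod_{i=1}^n(1+zu_i)\end{pmatrix}
\qmq{and}
W(z)=\Big(\prod_{i \in K^c}(1-zu_i)\,e_K\Big)_{K \subseteq [n]}.
\]
Since $(1+zu_i)(1-zu_i)=1-z^2$, the two entries in column $K$ of $C(z)W(z)$ are
\[
z^n\sum_{J \subseteq K^c}(-z)^{|J|}(1-p)u_Je_K
\qmq{and}
(1-z^2)^{|K^c|}\sum_{J \subseteq K}z^{|J|}(1-q)u_Je_K.
\]
Both vanish by \eqref{eq:vanish}, so Lemma \ref{lem:poly} gives $\rk W_0 \le 1-\rk C_n$.

The range of $W_0=(e_K)_K$ is the sum of the ranges of the $e_K$. The entries of $C_n$ are $1-p$ and $(1-q)u_{[n]}$, so its kernel consists of the vectors in the range of $p$ that $u_{[n]}$ maps into the range of $q$. Thus in case (ii)
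\[
\rk W_0=\tau\Big(\bigvee_K e_K\Big) \qmq{and} 1-\rk C_n=\tau\big(p \wedge \sigma_{[n]}(q)\big),
\]
the second equality by the rank and nullity formula \eqref{eq:nullity}. In case (i) these two numbers are the two sides of the claimed inequality, divided by $\dim V$.
\end{proof}

\section{The 11 Box Operation for Projections}\label{sec:proj}

For $i=1,\ldots,n$ let $\M_i$ be a von Neumann algebra with a faithful normal state $\varphi_i$. Let $\M$ be their von Neumann tensor product, let $\varphi=\bigotimes_i \varphi_i$, and let $\M_K \subseteq \M$ be the subalgebra generated by the $\M_i$ with $i \in K$, where $\M_\emptyset$ consists of the scalars. For projections $p,q \in \M$ define
\begin{equation}\label{def:pbox}
p \bo q=\bigvee_{K \subseteq [n]}[p]_K \wedge [q]_{K^c},
\end{equation}
where $[p]_K$ is the largest projection in $\M_K$ that lies below $p$.

If $\varphi$ is a trace and $E_K$ is the trace preserving conditional expectation onto $\M_K$, then $[p]_K$ is the spectral projection of $E_Kp$ for the value one. Indeed, a projection $e \in \M_K$ lies below $p$ exactly when $\varphi(e(1-p)e)=\varphi(e(1-E_Kp)e)$ vanishes. In particular, for $\M_i=L^\infty(S_i,P_i)$, the projection ${\bf 1}_A \bo {\bf 1}_B$ is the indicator of $A \eebox B$. For matrix algebras, the range of $p \bo q$ is spanned by the vectors $\xi \otimes \eta$, with $\xi$ on some set of sites and $\eta$ on its complement, such that $\xi$ ensures that the test $p$ is passed whatever the state of the other sites, and $\eta$ does the same for $q$.

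The centralizer of $\varphi$ is the set of $b \in \M$ with $\varphi(ab)=\varphi(ba)$ for all $a \in \M$. It is a von Neumann subalgebra on which $\varphi$ is a trace, and it equals $\M$ when the $\varphi_i$ are traces. For matrix algebras it consists of the matrices that commute with the density matrix of $\varphi$.

On $\M \otimes \M$ let $\sigma_i$ be the automorphism that exchanges the two copies of $\M_i$. With the notation of Theorem \ref{thm:exchange}(ii), set
\begin{equation}\label{def:doubled}
p \boxtimes q=\bigvee_{K \subseteq [n]}(p \otimes 1)^K \wedge (q \otimes 1)^{K^c}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $p$ and $q$ be projections in the centralizer of $\varphi$; if the $\varphi_i$ are traces, they may be any projections in $\M$. Then
\begin{equation}\label{eq:main}
\varphi(p \bo q) \le (\varphi \otimes \varphi)(p \boxtimes q) \le \varphi(p)\varphi(q),
\end{equation}
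and
\begin{equation}\label{eq:dual}
(\varphi \otimes \varphi)\Big(\bigvee_{K \subseteq [n]}[p]_K \otimes [q]_{K^c}\Big) \le \varphi(p \wedge q).
\end{equation}
Moreover, \eqref{eq:subspace} holds for all subspaces of a finite dimensional tensor product over any field.
\end{theorem}

\begin{proof}
Let $\N$ be the centralizer of the faithful normal state $\tau=\varphi \otimes \varphi$. Then $(\N,\tau)$ is tracial. Each $\sigma_i$ preserves $\tau$, and so maps $\N$ onto itself. The projections $p \otimes 1$, $q \otimes 1$ and $1 \otimes q$ lie in $\N$, since the defining identity holds against elementary tensors and extends by normality.

Apply \eqref{eq:exchange} to $p \otimes 1$ and $q \otimes 1$. As
\[
(p \otimes 1) \wedge \sigma_{[n]}(q \otimes 1)=(p \otimes 1) \wedge (1 \otimes q)=p \otimes q,
\]
we obtain the second inequality in \eqref{eq:main}. The projection $[p]_K \otimes 1$ lies below $p \otimes 1$ and is fixed by $\sigma_J$ for all $J \subseteq K^c$, so it lies below $(p \otimes 1)^K$. The same applies to $q$, and hence
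\begin{equation}\label{eq:below}
(p \bo q) \otimes 1 \le p \boxtimes q.
\end{equation}
This gives the first inequality.

For \eqref{eq:dual}, apply \eqref{eq:exchange} to $p \otimes 1$ and $1 \otimes q$. As before $[p]_K \otimes [q]_{K^c} \le (p \otimes 1)^K \wedge (1 \otimes q)^{K^c}$, and the projection on the right of \eqref{eq:exchange} is now $(p \wedge q) \otimes 1$.

For \eqref{eq:subspace}, apply Theorem \ref{thm:exchange}(i) to the subspaces $A \otimes V$ and $B \otimes V$ of $V \otimes V$, with $u_i$ exchanging the two copies of $V_i$. The subspace $[A]_K \otimes V$ is invariant under $u_J$ for $J \subseteq K^c$, and similarly for $B$, so the sum on the left contains $(A \bo B) \otimes V$. The intersection on the right is $(A \otimes V) \cap (V \otimes B)=A \otimes B$.
\end{proof}

On finite sample spaces \eqref{eq:dual} is the dual BKR inequality of Kahn, Saks and Smyth \cite{KSS}.

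We next extend the inequality for functions in \cite{GR07}. For a positive $f \in \M$, and positive operators $h_K$ indexed by $K \subseteq [n]$, define
\[
\underline{f}_K=\int_0^\infty \big[{\bf 1}_{[a,\infty)}(f)\big]_K\,da
\qmq{and}
\bigvee_K h_K=\int_0^\infty \bigvee_K {\bf 1}_{(\lambda,\infty)}(h_K)\,d\lambda.
\]
The second operator is the supremum in Olson's spectral order \cite{Ol}. In the commutative case these are the essential infimum of $f$ over the coordinates in $K^c$, and the pointwise maximum of the $h_K$.

\begin{theorem}\label{thm:operator}
If $f$ and $g$ are positive elements of the centralizer of $\varphi$, then
\[
\varphi\Big(\bigvee_{K \subseteq [n]} \underline{f}_K\,\underline{g}_{K^c}\Big) \le \varphi(f)\varphi(g).
\]
\end{theorem}

\begin{proof}
Let $p_a={\bf 1}_{[a,\infty)}(f)$, $q_b={\bf 1}_{[b,\infty)}(g)$ and $e(a,b)=p_a \boxtimes q_b$. The projections $e(a,b)$ decrease in each argument and belong to the tracial algebra $(\N,\tau)$ of the previous proof. The map $p \mapsto [p]_K$ commutes with arbitrary infima. Hence $a \mapsto [p_a]_K$ is left continuous, and $[p_a]_K={\bf 1}_{[a,\infty)}(\underline{f}_K)$. The same holds for $g$.

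Fix $c>\max(\|f\|,\|g\|)$ and $\varepsilon>0$. List the pairs $(a_j,b_j)$ of integer multiples of $\varepsilon$ in $[0,c]$ so that $a_jb_j$ is nonincreasing, and let $e_j=e(a_j,b_j)$. Rounding two numbers in $[0,c]$ down to multiples of $\varepsilon$ lowers their product by at most $2c\varepsilon$. As $\underline{f}_K$ and $\underline{g}_{K^c}$ commute, their product $h_K$ therefore satisfies
\[
{\bf 1}_{(\lambda+2c\varepsilon,\infty)}(h_K) \le \bigvee_{j\,:\,a_jb_j>\lambda}[p_{a_j}]_K \wedge [q_{b_j}]_{K^c} \qmq{for all} \lambda \ge 0.
\]
Let $\mu_j=\tau(e_1 \vee \cdots \vee e_j)-\tau(e_1 \vee \cdots \vee e_{j-1})$. Using \eqref{eq:below}, we obtain
\begin{equation}\label{eq:layers}
\varphi\Big(\bigvee_K h_K\Big)-2c\varepsilon \le \int_0^\infty \tau\Big(\bigvee_{j\,:\,a_jb_j>\lambda}e_j\Big)d\lambda=\sum_j a_jb_j\mu_j.
\end{equation}

A trace satisfies $\tau(e \vee e')+\tau(e \wedge e')=\tau(e)+\tau(e')$. Thus $\mu_j=\tau(e_j)-\tau(e_j \wedge \bigvee_{i<j}e_i)$, and this expression can only increase if some of the $e_i$ are left out. Leaving out those with $i \notin I$ and summing over $j \in I$ gives
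\[
\sum_{j \in I}\mu_j \le \tau\Big(\bigvee_{j \in I}e_j\Big) \qmq{for every index set} I.
\]
For $I=\{j : a_j \ge a,\ b_j \ge b\}$ the right side is at most $\tau(e(a,b))$, which is at most $\varphi(p_a)\varphi(q_b)$ by \eqref{eq:main}. Integrating over $a,b>0$ yields $\sum_j a_jb_j\mu_j \le \varphi(f)\varphi(g)$. Now let $\varepsilon \to 0$ in \eqref{eq:layers}.
\end{proof}

\begin{example}[Disjointly violated quantum constraints]
Let $V$ be a tensor product of finite dimensional Hilbert spaces, and write $r(A)=\dim A/\dim V$. For each $F$ in a family of nonempty subsets of $[n]$, let a subspace $W_F \subseteq V_F$ of forbidden states be given. These states may be entangled. Let $A_k$ be the sum of the spaces
\[
W_{F_1} \otimes \cdots \otimes W_{F_k} \otimes V_{(F_1 \cup \cdots \cup F_k)^c}
\]
over all pairwise disjoint $F_1,\ldots,F_k$ in the family. Then $A_{j+k} \subseteq A_j \bo A_k$, so
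\[
r(A_{j+k}) \le r(A_j)\,r(A_k).
\]
The states that satisfy every constraint form the space $A_1^\perp$. If $r(A_1^\perp)=\gamma$, then $r(A_k) \le (1-\gamma)^k$, whatever the number, the sizes and the overlaps of the constraints. \qex
\end{example}

\begin{example}[Rank in place of probability]
Let each $S_i$ be a finite set, and let the vectors $v_i(x)$, $x \in S_i$, span $V_i$. For $A \subseteq S$ let $H(A)$ be the dimension of the span of the vectors $v_1(x_1) \otimes \cdots \otimes v_n(x_n)$ with $\bx \in A$. If $[\bx]_K \subseteq A$, this span contains $\bigotimes_{i \in K}v_i(x_i) \otimes V_{K^c}$. Hence \eqref{eq:subspace} gives, for the classical box \eqref{def:box},
\[
H(A \bo B)\,H(S) \le H(A)\,H(B).
\]
When each family $v_i$ is a basis, $H$ is cardinality. When $S_i$ consists of at least $d$ elements of a field and $v_i(x)=(1,x,\ldots,x^{d-1})$, the number $H(A)$ counts the independent conditions that vanishing on $A$ imposes on polynomials of degree less than $d$ in each variable. \qex
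\end{example}

\begin{example}[The centralizer condition is needed]
Take unit vectors $\xi,\eta \in \mathbb{C}^2$ with $|\langle \xi,\eta\rangle|^2=1-\varepsilon$, where $0<\varepsilon<1/2$. On $\mathbb{C}^2 \otimes \mathbb{C}^2$ let $p$ and $q$ project onto the orthogonal complements of $\xi \otimes \xi$ and $\eta \otimes \eta$. The range of $p \bo q$ contains $\xi^\perp \otimes \eta^\perp$ and $\eta^\perp \otimes \xi^\perp$. It therefore contains their difference, which spans the antisymmetric tensors. In the product state given by the vector $\xi \otimes \eta$ we get
\[
\varphi(p \bo q) \ge \varepsilon/2>\varepsilon^2=\varphi(p)\varphi(q).
\]
By continuity the inequality fails for nearby faithful product states as well. \qex
\end{example}

\begin{remark}
The proof of Theorem \ref{thm:main} compares disjoint occurrence with occurrence in two independent copies, and it applies to other kinds of independence. Suppose that $(\M,\tau)$ is the free product of tracial algebras $\M_i$, and define $p \bo q$ by \eqref{def:pbox}. Take $\N=\M * \M$, with $\sigma_i$ exchanging the two copies of $\M_i$. Again $[p]_K \le p^K$. Free projections satisfy $\tau(p \wedge q')=\max\{\tau(p)+\tau(q')-1,0\}$, see \cite{VDN}, so \eqref{eq:exchange} gives
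\[
\tau(p \bo q) \le \max\{\tau(p)+\tau(q)-1,0\}.
\]
\end{remark}

\section{The Robust $s,t$ Box}\label{sec:robust}

We return to a product $(S,\mathbb{S},P)$ of arbitrary probability spaces. The middle term of \eqref{eq:main} can be larger than the first, and the difference allows for reasons that sometimes fail.

For $\bx,\by \in S$ and $J \subseteq [n]$, let $(\bx,\by)_J$ be the point obtained from $\bx$ by replacing $x_i$ with $y_i$ for $i \in J$. For $A \in \mathbb{S}$, and $\bY$ with distribution $P$, define the reliability of $K$ as a reason for $A$ at $\bx$ by
\begin{equation}\label{def:rho}
\rho_K(A,\bx)=P\big((\bx,\bY)_J \in A \mbox{ for all } J \subseteq K^c\big).
\end{equation}
Only finitely many measurable conditions are involved, so $\rho_K(A,\cdot)$ is measurable by Tonelli's theorem. It is nondecreasing in $K$. The robust box is
\[
A \rbox B=\{\bx : \rho_K(A,\bx) \ge s \mbox{ and } \rho_L(B,\bx) \ge t \mbox{ for some disjoint } K,L\}.
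\]

To interpret \eqref{def:rho}, suppose that Alice bets on $A$ and is allowed to lock the coordinates of $\bx$ in $K$. A fresh value is drawn for every other coordinate. If all the fresh values are used, she wins with probability $P(A \mid \bx_K)$. If an opponent sees them and chooses between the old and the fresh value at each unlocked coordinate, she wins with probability $\rho_K(A,\bx)$. The opponent may keep any unfavorable value of $\bx$, which rules out Example \ref{ex:goodnews}. On the other hand, a harmful value that does not appear in $\bx$ is available to the opponent only if it happens to be drawn.

\begin{proposition}\label{prop:compare}
Let $A \in \mathbb{S}$ and $K \subseteq [n]$.
\begin{itemize}
\item[\rm (i)] For every $\bx$ we have $\rho_K(A,\bx) \le \min_{M \supseteq K}P(A \mid \bx_M)$.
\item[\rm (ii)] For almost every $\bx$, if $P(A \mid \bx_K)=1$ then $\rho_K(A,\bx)=1$.
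\item[\rm (iii)] If $S=\{0,1\}^n$ and $A$ is increasing or decreasing, then equality holds in {\rm (i)}.
\end{itemize}
In particular $A \rbox B \subseteq A \stbox B$, and for $s=t=1$ the two sets differ by a null set.
\end{proposition}

\begin{proof}
For (i), keep only the condition with $J=M^c$ in \eqref{def:rho}.

For (ii), let $D=\{\bx : P(A \mid \bx_K)=1\}$. Membership in $D$ depends only on the coordinates in $K$, and $P(D \setminus A)=0$. Let $\bX$ and $\bY$ be independent with distribution $P$. For $J \subseteq K^c$ the point $(\bX,\bY)_J$ has distribution $P$ and agrees with $\bX$ on $K$. It therefore lies in $A$ almost surely on the event $\bX \in D$. Intersect over $J$ and apply Fubini's theorem.

For (iii), let $A$ be increasing and set $J_0=\{i \notin K : x_i=1\}$. For every $\by$, the point $(\bx,\by)_{J_0}$ is coordinatewise the smallest of the points $(\bx,\by)_J$ with $J \subseteq K^c$. Hence $\rho_K(A,\bx)=P(A \mid \bx_M)$ for $M=J_0^c$. The decreasing case is symmetric.
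\end{proof}

\begin{theorem}\label{thm:robust}
For all $A,B \in \mathbb{S}$,
\begin{equation}\label{eq:rho}
E\Big\{\max_{K \cap L=\emptyset}\rho_K(A,\bX)\,\rho_L(B,\bX)\Big\} \le P(A)P(B).
\end{equation}
Consequently \eqref{eq:robust.intro} holds for all $s,t \in (0,1]$. For each such pair the constant $1/(st)$ is the best possible.
\end{theorem}

\begin{proof}
By monotonicity we may take $L=K^c$ in the maximum. Let
\[
A^K=\{(\bx,\by) \in S \times S : (\bx,\by)_J \in A \mbox{ for all } J \subseteq K^c\},
\]
and define $B^{K^c}$ in the same way. For $\M_i=L^\infty(S_i,P_i)$, the projection ${\bf 1}_A \boxtimes {\bf 1}_B$ of \eqref{def:doubled} is the indicator of $G=\bigcup_K A^K \cap B^{K^c}$. So $(P \times P)(G) \le P(A)P(B)$ by \eqref{eq:main}.

Fix $\bx$ and $K$. Whether $(\bx,\bY) \in A^K$ depends only on $\bY_{K^c}$, and whether $(\bx,\bY) \in B^{K^c}$ depends only on $\bY_K$. These two events are independent, and so
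\[
P\big((\bx,\bY) \in G\big) \ge \rho_K(A,\bx)\,\rho_{K^c}(B,\bx).
\]
Maximizing over $K$ and integrating over $\bx$ proves \eqref{eq:rho}. Markov's inequality then gives \eqref{eq:robust.intro}.

For sharpness take $S=\{0,1\}^2$ with $P(X_1=1)=t$ and $P(X_2=1)=s$, and let $A=B=\{(1,1)\}$. At the point $(1,1)$ the sets $\{1\}$ and $\{2\}$ have reliabilities $s$ and $t$. Both sides of \eqref{eq:robust.intro} therefore equal $st$.
\end{proof}

Call $K$ a {\em stable} $s$-reason for $A$ at $\bx$ if $P(A \mid \bx_M) \ge s$ for every $M \supseteq K$. Proposition \ref{prop:compare}(iii) turns Theorem \ref{thm:robust} into a statement about ordinary conditional probabilities. If $S=\{0,1\}^n$, and each of $A$ and $B$ is increasing or decreasing, then
\begin{equation}\label{eq:stable}
P\left(\begin{array}{c}\mbox{$A$ has a stable $s$-reason that is disjoint}\\ \mbox{from some stable $t$-reason for $B$}\end{array}\right) \le \frac{P(A)P(B)}{st}.
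\end{equation}
Example \ref{ex:three} shows that \eqref{eq:stable} fails for general events when the coordinates take three values. We have not been able to decide whether it holds for all events on $\{0,1\}^n$.

\section{Robust Box Examples}\label{sec:examples}

\begin{example}[Percolation with annihilation]
We consider the model of Example 5.3 in \cite{GR16}. Independent points $X_1,\ldots,X_n$ have a common density on $[0,1]^2$ bounded by $c$. Two points are joined when their distance is at most $2r$, in a norm whose unit ball has area $\kappa$. A point then loses all its edges if another point lies within distance $\delta>0$ of it. Let $A$ and $B$ be the events that the remaining graph has a path across the square from left to right, and from bottom to top, with endpoints within distance $r$ of the respective sides. Let $D$ be the event that it has two such paths with no common vertex.

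The vertices of a path do not guarantee a crossing, even almost surely, because the other points may destroy it. They do form a reliable reason. Let $\bx \in D$ and let $K$ index the vertices of the first path. None of the old points $x_j$ harms this path. If every $Y_j$ with $j \notin K$ is farther than $\delta$ from its vertices, the path is present in $(\bx,\bY)_J$ for all $J \subseteq K^c$. A union bound gives
\[
\rho_K(A,\bx) \ge 1-|K|(n-|K|)c\kappa\delta^2 \ge 1-\theta, \qmq{where} \theta=c\kappa n^2\delta^2/4.
\]
The same holds for the second path. If $\theta<1$, Theorem \ref{thm:robust} yields
\[
P(D) \le \frac{P(A)P(B)}{(1-\theta)^2}.
\]
The threshold $1-\theta$ is the one found in Proposition 5.1 of \cite{GR16}, but the bound now involves the crossing probabilities themselves. The correction is multiplicative, so the bound remains informative when crossings are rare. \qex
\end{example}

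\begin{example}[Stability is not enough for three sided coins]\label{ex:three}
Let $P$ be uniform on $\{1,2,3\}^n$, let $N_j$ count the coordinates equal to $j$, and set
\[
A=\{N_1-N_3 \ge \lambda\sqrt{n}\} \qmq{and} B=\{N_2-N_3 \ge \lambda\sqrt{n}\}.
\]
Fix $s,t<1$ and choose $h>0$ with $1-2/(3h^2) \ge \max(s,t)$. Let $D$ be the event that both differences are at least $(\lambda+h)\sqrt{n}$. For $\bx \in D$ take $K=\{i : x_i=1\}$ and $L=\{i : x_i=2\}$.

If $M \supseteq K$, the coordinates of $\bx$ in $M$ contribute at least $(\lambda+h)\sqrt{n}$ to $N_1-N_3$. The contribution of the unrevealed coordinates has mean zero and variance at most $2n/3$. By Chebyshev's inequality $K$ is a stable $s$-reason for $A$. In the same way $L$ is a stable $t$-reason for $B$.

As $n \to \infty$, the vector $(N_1-N_3,N_2-N_3)/\sqrt{n}$ converges in distribution to a normal vector with variances $2/3$ and covariance $1/3$. Its density is proportional to $\exp(-a^2+ab-b^2)$. Hence, for large $\lambda$,
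\[
\lim_n P(D) \ge e^{-\lambda^2-O(\lambda)} \qmq{while} \lim_n P(A)P(B) \le e^{-3\lambda^2/2}.
\]
So on these spaces no constant depending only on $s$ and $t$ can serve in \eqref{eq:stable}. It matters that the opponent in \eqref{def:rho} chooses $J$ after seeing $\bY$. \qex
\end{example}

\section{A Random Number of Points}\label{sec:poisson}

Section 6 of \cite{GR16} points out that an inequality for a fixed number of points does not pass to a Poisson process by conditioning on that number. One can instead condition on the superposition of two independent copies.

Let $\eta$ and $\eta'$ be independent Poisson processes on a Polish space $T$, with the same finite intensity measure $\nu \ne 0$. For a measurable set $A$ of finite counting measures, a finite counting measure $\xi$ and a Borel set $K \subseteq T$, let
\[
\rho_K(A,\xi)=P\big(\xi|_K+\zeta \in A \mbox{ for all counting measures } \zeta \le (\xi+\eta')|_{K^c}\big).
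\]
Outside the region $K$, the opponent may now delete any old points and insert any fresh ones.

\begin{theorem}\label{thm:poisson}
Let $A$ and $B$ be measurable sets of finite counting measures. For each $\xi$ let $K(\xi)$ and $L(\xi)$ be disjoint subsets of $T$, such that $\{(w,\xi) : w \in K(\xi)\}$ and $\{(w,\xi) : w \in L(\xi)\}$ are measurable. Then
\[
E\big\{\rho_{K(\eta)}(A,\eta)\,\rho_{L(\eta)}(B,\eta)\big\} \le P(\eta \in A)\,P(\eta \in B).
\]
\end{theorem}

\begin{proof}
The points of a finite counting measure on $T$ can be enumerated measurably, so the quantities above are measurable. Reliability is nondecreasing in the region, and we may assume that $L(\xi)=K(\xi)^c$. Given $\eta$, the events that define the two reliabilities depend on the restrictions of $\eta'$ to disjoint sets, and are independent. The left side is thus the probability of the event $G$ that both occur.

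Construct the two processes as
\[
\eta=\sum_{i=1}^N \omega_i\delta_{Z_i} \qmq{and} \eta'=\sum_{i=1}^N (1-\omega_i)\delta_{Z_i},
\]
where $N$ is Poisson with mean $2\nu(T)$, the $Z_i$ have distribution $\nu/\nu(T)$, the $\omega_i$ are fair bits, and all are independent. Condition on $N$ and the $Z_i$. Let $A'$ and $B'$ be the sets of $\omega \in \{0,1\}^N$ for which $\eta \in A$ and $\eta \in B$, respectively. On $G$ we have $\omega \in A' \bo B'$, the reasons being $\{i : Z_i \in K(\eta)\}$ and its complement. By \eqref{eq:butterfly}, the conditional probability of $G$ is at most that of $\{\omega \in A' \cap \overline{B'}\}$, which is the event $\{\eta \in A,\ \eta' \in B\}$. Taking expectations completes the proof.
\end{proof}

\section{Earlier Results}\label{sec:earlier}

Reimer's proof of \eqref{eq:butterfly} is also by linear algebra. He attaches a tensor product of two dimensional vectors to each point and its reason, and proves that these vectors are independent; see \cite{Rei,BCR}. The entries of $W(z)$ are a one parameter family of vectors of this kind. The parameter lets us read off their independence at $z=0$ and the upper bound at $z=\infty$, and neither step needs a basis. Over a field, Lemma \ref{lem:poly} expresses the standard fact that rank cannot increase under specialization. Intersections of ideals after a general change of coordinates are studied in \cite{CM}. Another generalization of the butterfly lemma, for subsets of the cube and based on determinants, appears in the exposition \cite{BDST} of Turturean's proof of the Aaronson--Ambainis conjecture.

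The use of relative dimension as a probability follows the quantum local lemma of Ambainis, Kempe and Sattath \cite{AKS}. We know of no earlier BKR inequality for general subspaces or for noncommuting projections. The extensions to infinite sample spaces in \cite{GR07} and \cite{AGH} rely on Reimer's theorem. The bound on $\sum_{j \in I}\mu_j$ in the proof of Theorem \ref{thm:operator} is Edmonds' greedy argument for submodular functions \cite{Ed}.

Comparing two independent copies by conditioning on the unordered pairs $\{X_i,Y_i\}$ is the usual route from \eqref{eq:butterfly} to \eqref{eq:BKR}. It is called folding in \cite{vdBG}; see also \cite{vdBF,Rei}. The commutative case of \eqref{eq:main} can be deduced from Reimer's lemma in this way. What is new in Sections \ref{sec:robust} and \ref{sec:poisson} is therefore the notion of reliability and the bounds it leads to, and these do not require operator algebras. For increasing events, an interpolation between two copies gives quantitative forms of \eqref{eq:butterfly} in \cite{RT}, and the equality case of \eqref{eq:BKR} is determined in \cite{CT}. Inequalities for Poisson processes with reasons that hold with certainty appear in \cite{vdB} and \cite{GuRa}.

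\section{Appendix on Rank}\label{sec:rank}

We verify properties (a), (b) and (c) of Section \ref{sec:exchange}, all of which are standard, for a tracial von Neumann algebra $(\R,\tau)$ acting on a Hilbert space $H$.

A $k \times d$ matrix $T$ over $\R$ is an operator from $H^d$ to $H^k$. The projection $R(T)$ onto the closure of its range and the projection $N(T)$ onto its kernel are matrices over $\R$. For a square matrix let $\Tr$ be the sum of the values of $\tau$ on the diagonal, and set $\rk T=\Tr R(T)$. The partial isometry $v$ in the polar decomposition of $T$ has entries in $\R$, with $vv^*=R(T)$ and $v^*v=1-N(T)$. Since $\Tr vv^*=\Tr v^*v$,
\begin{equation}\label{eq:nullity}
\rk T=d-\Tr N(T).
\end{equation}

If $CW=0$ then $R(W) \le N(C)$, and (a) follows from \eqref{eq:nullity}. Deleting rows can only enlarge the kernel, which gives (b).

For (c), by induction and by reversing the order of the blocks if necessary, it suffices to consider
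\[
T=\begin{pmatrix} T_1 & 0\\ T_3 & T_2\end{pmatrix}.
\]
Let $e=N(T)$, and let $\pi=(1\ \ 0)$ be the map onto the first block of coordinates. As $T_1\pi e=0$, we have $\rk(\pi e) \le \Tr N(T_1)$. The kernel of $\pi e$ is the orthogonal sum of the range of $1-e$ and the space $\ker T \cap \ker \pi=\{0\} \oplus \ker T_2$. By \eqref{eq:nullity}, $\rk(\pi e)=\Tr e-\Tr N(T_2)$. Therefore
\[
\Tr N(T) \le \Tr N(T_1)+\Tr N(T_2),
\]
and a last application of \eqref{eq:nullity} gives $\rk T \ge \rk T_1+\rk T_2$. \qed

\end{document}
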